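\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{\LARGE \bf How often does model-reference control\\
from averaged experiments destabilize the plant?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breschi, De Persis, Formentin and Tesi design model-reference controllers by
solving a semi-definite program on the average of $N$ noisy experiments of
length $T$. We determine the order of the probability that the resulting gain
is destabilizing. We consider controllable plants with $n$ states and fewer
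inputs, Gaussian measurement noise, $T\ge 2n$, and a sufficiently rich random
excitation that has a density. If $\delta$ is the distance of the reference
state matrix from those attainable by feedback, then, for large $N$, every
solver that receives only the data of the program fails with probability at
least of order $(\delta+N^{-1/2})^{T-2n+1}$. The minimum-norm solution attains
this order. It is almost surely stabilizing for all large $N$ if $\delta=0$ and
$T\ge 2n+2$, whereas in all other cases every such solver fails infinitely
often. For $\delta>0$, a small regularization weight $\lambda_1$ makes the
failure probability vanish if and only if $N\lambda_1\to\infty$.
\end{abstract}

\section{Introduction}

A reference model is a convenient way of specifying how a control loop should
respond. When the plant is unknown, however, the designer cannot tell in advance
whether the chosen model is attainable. With fewer inputs than states, it
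generically is not. A data-driven design should therefore deliver a stable loop
also when it cannot deliver the requested one.

Building on the data-based representation of \cite{Willems,Formulas}, Breschi,
De Persis, Formentin and Tesi \cite{Source} meet this requirement for noise-free
data by minimizing the matching error under a Lyapunov constraint. For noisy
measurements, they follow \cite{LowComplexity} in repeating an experiment of
length $T$ for $N$ times and feeding the averaged data to the same program. By
the strong law of large numbers these data converge to the noise-free ones, and
it is argued in \cite[Sec.~V]{Source} that the noise-free guarantees are
regained in the limit. But does the strong law carry over from the data to the
\emph{controller}?

Programs of this type are known to be sensitive to noise. It is noted in
\cite{LowComplexity} that small noise may lead to instability if the decision
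variables are not kept small, and remedies based on regularization or on a
certainty-equivalence constraint are analyzed in \cite{LowComplexity,CE}. For
model-reference control, \cite{Mejari} replaces averaging with bias correction
and instrumental variables, and \cite{Wang} gives robust conditions under known
noise bounds. These works provide guarantees for modified designs. The negative
result closest to ours is due to Zeng, Bako and Ozay \cite{Zeng}. They observe
that arbitrarily small noise gives the stacked data matrix full row rank, and
deduce that the data-driven LQR program returns the zero gain. They also show
that the regularized LQR gain tends to zero as $T\to\infty$. The same rank
argument applies to the matching program, but there it leaves the gain
undetermined, because the inputs do not appear in the program. It does not tell
whether the design fails, and indeed the simulations in \cite{Source} are
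successful.

In this work, we answer the question for controllable plants with $n$ states and
$m<n$ independent inputs, Gaussian measurement noise and $T\ge2n$. The
excitation has a density supported on a compact set of sufficiently rich
signals. Let $\delta=\min_K\|A+BK-A_M\|$, and let $p_N$ be the probability that
the design is destabilizing. We prove that, for large $N$,
\begin{equation}\label{eq:law}
p_N\ge c\,(\delta+N^{-1/2})^{T-2n+1}
\end{equation}
for \emph{every} rule that selects a minimizer from the data of the program, and
that the minimum-norm rule satisfies the reverse inequality with another
constant. Thus averaging ceases to improve the order of $p_N$ at
$N\approx\delta^{-2}$. Even when matching is feasible the decay is polynomial,
although the averaged noise has Gaussian tails. The exponent also settles the
almost sure behavior: some rule is eventually stabilizing if and only if
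$\delta=0$ and $T\ge2n+2$. This is P\'olya's dichotomy between recurrent and
transient random walks, with $T-2n+1$ playing the role of the dimension.
Finally, for $\delta>0$, we determine up to constants how much of the
regularization proposed in \cite{Source} is needed to restore stability.

The lower bounds rest on one observation. From the states alone, a solver cannot
separate the input from the part of the noise that lies in the range of $B$.
Whichever minimizer it selects, this part of the noise perturbs the gain, and we
show that the perturbation cannot be made harmless.

Section~\ref{sec:setting} states the problem, and Section~\ref{sec:description}
describes the gains that the program returns. The program is analyzed without
regularization in Section~\ref{sec:main} and with it in Section~\ref{sec:reg}.
Section~\ref{sec:examples} works out two examples, and
Section~\ref{sec:conclusions} concludes.

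\section{Setting and problem formulation}\label{sec:setting}

We write $M'$ for the transpose, $M^\dagger$ for the pseudoinverse, $[M_1;M_2]$
for vertical stacking, $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the
Euclidean or Frobenius norm. We set $\smin(M)=\min_{|a|=1}|a'M|$. Stable means
Schur stable, and unstable means not stable.

Consider the plant
\begin{equation}\label{eq:plant}
x^{\mathrm o}(t+1)=Ax^{\mathrm o}(t)+Bu(t),\quad x(t)=x^{\mathrm o}(t)+v(t),
\end{equation}
with $x^{\mathrm o}(t)\in\R^n$, $u(t)\in\R^m$ and measurement noise $v(t)$. The
reference model is $x_d(t+1)=A_Mx_d(t)+B_Mr(t)$, with
$A_M,B_M\in\R^{n\times n}$ and $A_M$ stable. The control law is
$u=K_xx+K_rr$.

\begin{assumption}\label{ass:plant}
The pair $(A,B)$ is controllable, $\rank B=m<n$, and $T\ge2n$.
\hfill$\square$
\end{assumption}

The last condition is mild, since persistency of excitation of order $n+1$
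\cite{Willems} already requires $T\ge(m+1)(n+1)-1\ge2n+1$. Let the columns of
$B_\perp$ be an orthonormal basis of $\ker B'$, and set
\begin{equation}\label{eq:D}
K^\star=B^\dagger(A_M-A),\quad D=B_\perp'(A-A_M),\quad\delta=\|D\|.
\end{equation}
Then $A+BK^\star=A_M+B_\perp D$ and $\delta=\min_K\|A+BK-A_M\|$. The matching
equation $A+BK_x=A_M$ is solvable exactly when $\delta=0$.

All experiments start from the same deterministic state $x^{\mathrm o}(0)$ and
use
\[
u(t)=K_0x(t)+e(t),\qquad t=0,\dots,T-1,
\]
with the same excitation $R=[e(0)\ \cdots\ e(T-1)]$. The gain $K_0$ is fixed, so
that both the open-loop ($K_0=0$) and the closed-loop experiments of
\cite{Source} are covered. Let $X^\star(R)$ collect the states at times
$0,\dots,T-1$ of a noise-free experiment, and let $Z(R)=[R;X^\star(R)]$.

\begin{assumption}\label{ass:data}
The excitation $R$ has a density $f$ vanishing outside a compact set
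$\mathcal R$ on which $\rank Z(R)=n+m$. The noise samples are
$\mathcal N(0,\sigma^2I)$ with $\sigma>0$. They are independent across times and
experiments, and independent of $R$. \hfill$\square$
\end{assumption}

The rank condition is that of \cite[Assumption~1]{Source} for noise-free data.
Denote by $U$, $X_0$ and $X_1$ the averages over the first $N$ experiments of
$[u(0)\cdots u(T-1)]$, $[x(0)\cdots x(T-1)]$ and $[x(1)\cdots x(T)]$, and let
$H=[X_0;X_1]$. The design of \cite[Sec.~V]{Source} is
\begin{subequations}\label{eq:sdp}
\begin{align}
\underset{Q^x,Q^r,P}{\text{minimize}}\quad
&\|X_1Q^x-A_MP\|+\lambda\|X_1Q^r-B_MP\|\nonumber\\
&\quad+\lambda_1\|Q^xP^{-1}(Q^x)'\|\label{eq:cost}\\
\text{subject to}\quad&X_0Q^x=P,\quad X_0Q^r=0,\\
&\begin{bmatrix}P&X_1Q^x\\(X_1Q^x)'&P\end{bmatrix}\succeq I,\label{eq:lmi}
\end{align}
\end{subequations}
with $K_x=UQ^xP^{-1}$ and $K_r=UQ^rP^{-1}$. Here $\lambda>0$, while
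$\lambda_1=0$ gives the baseline design and $\lambda_1>0$ its regularized
variant. Other norms in \eqref{eq:cost} only change the constants below. In
\cite{Source}, the Lyapunov inequality is stated in strict form and implemented
with the margin $10^{-10}I$. By homogeneity, all positive margins give the same
gains.

Since minimizers are not unique, a selection has to be made. A \emph{solver} is
a sequence, indexed by $N$, of Borel maps that assign a minimizer of
\eqref{eq:sdp} to each $H$ of full row rank. Note that $H$ contains all the data
appearing in \eqref{eq:sdp}. The maps may be tailored to anything deterministic,
including the true plant and $\sigma$. Randomized solvers are covered by
conditioning on their independent seed. For a feasible point we write
\[
G=Q^xP^{-1},\qquad\Lambda=X_1G,
\]
so that $\Lambda$ is the closed-loop matrix as seen by the program.

\begin{problem}[Reliability of averaging]
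Let $p_N$ be the probability that $A+BK_x$ is unstable. Find how small a solver
can make $p_N$, and whether it can ensure that, almost surely, instability
occurs for finitely many $N$ only. \hfill$\square$
\end{problem}

Throughout, we put
\[
s=N^{-1/2},\qquad k=T-2n+1.
\]
The symbols $c,C$ denote positive constants that may change from line to line.
They may depend on the plant, the reference model, $T$, $\sigma$, $K_0$,
$x^{\mathrm o}(0)$, $\lambda$ and $\mathcal R$. They never depend on $N$,
$\lambda_1$, $f$ or the solver.

\section{Data-based description of the returned gain}\label{sec:description}

Write the average of the noise matrices $[v(0)\cdots v(T)]$ as $sV$, so that $V$
has independent $\mathcal N(0,\sigma^2)$ entries. Let $\nu$ be its first column,
let $V_0$ and $V_1$ consist of its first and last $T$ columns, and define
\[
W=AV_0-V_1,\qquad F=B^\dagger W,\qquad E=B_\perp'W.
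\]
The map $V\mapsto\xi=(\nu,E,F)$ is a linear bijection. Hence $\xi$ is a
nondegenerate centered Gaussian vector, whose density $\varphi$ does not depend
on $N$. We further set
\[
\tilde R=R-sF,\qquad J=[\tilde R;X_0],\qquad Y=[K^\star-K_0;I].
\]

\begin{proposition}[What the solver sees]\label{prop:description}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold. The averaged state
sequence is a bijective affine function of $(\tilde R,\nu,E)$, and
\begin{equation}\label{eq:J}
J=Z(\tilde R)+s\Delta_1=Z(R)+s\Delta_2,
\end{equation}
where $\Delta_1$ and $\Delta_2$ are fixed linear functions of $(\nu,E)$ and
$\xi$, respectively. The equation $HG=[I;\Lambda]$ is equivalent to
\begin{equation}\label{eq:equiv}
JG=[B^\dagger(\Lambda-A)-K_0;I],\quad sEG=B_\perp'(A-\Lambda),
\end{equation}
and it implies that $K_x=UG$ satisfies
\begin{equation}\label{eq:gain}
K_x=B^\dagger(\Lambda-A)+sFG,\qquad A+BK_x=\Lambda+sWG.
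\end{equation}
\end{proposition}

\begin{proof}
Averaging gives $X_1=AX_0+BU-sW$ and $U=K_0X_0+R$. Since $W=BF+B_\perp E$,
\begin{equation}\label{eq:recursion}
X_1=(A+BK_0)X_0+B\tilde R-sB_\perp E.
\end{equation}
This recursion starts from $x^{\mathrm o}(0)+s\nu$, and $[B\ B_\perp]$ is
invertible. The first claim and \eqref{eq:J} follow. Multiplying
\eqref{eq:recursion} by $G$ on the right, and by $B^\dagger$ or $B_\perp'$ on
the left, yields \eqref{eq:equiv}. Finally, $UG=K_0+\tilde RG+sFG$ and
$\Lambda=A+BUG-sWG$, which give \eqref{eq:gain}.
\end{proof}

By \eqref{eq:recursion}, $H$ and $[J;E]$ have the same row space. For
$\Lambda=A_M$, the conditions \eqref{eq:equiv} read
\begin{equation}\label{eq:exact}
JG=Y,\qquad sEG=D.
\end{equation}
The rows of $E$ thus act as $n-m$ fictitious actuators, with which the program
can cancel the unmatched term $D$. The next statement makes this precise by
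adapting the rank argument of \cite{Zeng}. Fix $P_M$ such that
$\left[\begin{smallmatrix}P_M&A_MP_M\\P_MA_M'&P_M\end{smallmatrix}\right]\succeq I$,
which is possible because $A_M$ is stable.

\begin{proposition}[Apparent perfect matching]\label{prop:rank}
Under Assumptions~\ref{ass:plant}--\ref{ass:data}, almost surely $\rank H=2n$
and \eqref{eq:sdp} has a minimizer. If $\lambda_1=0$, the optimal cost is zero
and every minimizer has $\Lambda=A_M$. If also $T\ge2n+m$, every pair
$(K_x,K_r)$ is produced by some minimizer.
\end{proposition}

\begin{proof}
The averaged state sequence has a density. Any sequence beginning with
$0,\mathrm e_1,0,\mathrm e_2,\dots,\mathrm e_n,0$, where the $\mathrm e_i$ are
the unit vectors, gives $\rank H=2n$. Hence the polynomial $\det HH'$ is almost
surely nonzero. For every $P$, we can then solve $HQ^r=[0;B_MP]$, which
annihilates the second term of the cost. Taking $P=P_M$ and
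$HQ^x=[I;A_M]P_M$ gives a feasible point at which the first term vanishes too.

For $\lambda_1>0$, a bound on the cost bounds $M=Q^xP^{-1}(Q^x)'$, hence
$P=X_0MX_0'$ and $\|Q^x\|^2\le\|M\|\|P\|$. Since $P\succeq I$, a minimizer
exists by compactness.

Lastly, $U=K_0X_0+\tilde R+sF$ has a conditional density given $H$. For
$T\ge2n+m$, the matrix $[U;H]$ therefore has full row rank almost surely, and
$UQ^x$ and $UQ^r$ can be assigned freely.
\end{proof}

For $\lambda_1=0$, the \emph{minimum-norm solver} takes $P=P_M$,
$Q^x=H^\dagger[I;A_M]P_M$ and $Q^r=H^\dagger[0;B_M]P_M$. All minimizers with no
component in $\ker H$ give the same gains as this one.

\begin{remark}[On the notion of solver]
Some restriction on the selection is necessary. By Proposition~\ref{prop:rank},
for $T\ge2n+m$ and $\lambda_1=0$, any design whatsoever can be presented as a
choice among minimizers if the choice may consult $U$. \hfill$\blacksquare$
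\end{remark}

\section{Reliability of the baseline design}\label{sec:main}

In this section, $A_M$ ranges over a compact set $\mathcal C$ of stable
matrices, and constants depend on the reference model only through
$\mathcal C$. In particular, they are uniform as $\delta\to0$.

\subsection{Large solutions are unsafe}

By \eqref{eq:gain}, the gain is a function of what the solver sees plus the term
$F(sG)$. We first show that a perturbation of this form cannot preserve
stability when $sG$ is large, whatever the direction of $sG$.

\begin{lemma}\label{lem:fragile}
Let $(A,B)$ be controllable and $\mathcal K\subset\R^{m\times n}$ be compact.
There is $L>0$ such that, if $K\in\mathcal K$, $\Gamma\in\R^{T\times n}$ and
$\tau\|\Gamma\|\ge L$, then $A+B(K+F\Gamma)$ is unstable on at least half of the
volume of the ball $|F|\le\tau$.
\end{lemma}

\begin{proof}
By scaling, let $\tau=1$. Let $\chi(F)\in\R^n$ collect the non-leading
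coefficients of $\det(zI-A-BK-BF\Gamma)$. This is a polynomial map of degree at
most $n$, and stability implies $|\chi(F)|\le2^n$.

The polynomial maps of degree at most $n$ that satisfy $|\chi|\le2^n$ on half of
the unit ball have uniformly bounded coefficients. This is a weak form of the
Remez inequality \cite{Remez}. Indeed, otherwise a normalized sequence of such
maps would converge uniformly on the ball to a nonzero polynomial map
$\chi_\infty$ with $|\chi_\infty|\le\eta$ on half of the ball for every
$\eta>0$. Its zero set would have positive volume, which is impossible.

Suppose now that stability holds on half of the ball. By Jacobi's formula, the
part of the determinant that is linear in $F$ equals
\[
-\tr\big(F\Gamma\operatorname{adj}(zI-A-BK)B\big).
\]
Writing $\operatorname{adj}(zI-A-BK)B=\sum_{j=0}^{n-1}B_jz^{n-1-j}$, we obtain
$\|\Gamma[B_0\cdots B_{n-1}]\|\le C$. Each $B_j$ is $(A+BK)^jB$ plus a linear
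combination of the matrices $(A+BK)^iB$ with $i<j$. By controllability,
$[B_0\cdots B_{n-1}]$ has rank $n$, and by continuity its $\smin$ is at least
$c$ on $\mathcal K$. Thus $\|\Gamma\|\le C/c$, and any $L>C/c$ will do.
\end{proof}

The next lemma turns volume into probability. It is here that we use the density
of $R$ and the fact that the solver sees only $H$.

\begin{lemma}\label{lem:transfer}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold. There are constants
$L,c,C$, and $\varepsilon_0>0$ depending on $f$, with the following property for
every $\lambda_1\ge0$ and every solver. Let $\tau\ge1$ and
$s\tau\le\varepsilon_0$. Let $\Omega$ be a Borel set of triples
$(\tilde R,\nu,E)$ with $\tilde R\in\mathcal R$ and $|(\nu,E)|\le\tau$, whose
section over each $\tilde R\in\mathcal R$ has volume at least $\mu>0$. If
\[
\|\Lambda-A_M\|\le\delta\quad\text{and}\quad\tau\|sG\|\ge L
\]
almost everywhere on $\Omega$, then the event
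\[
\mathcal A_N=\{(\tilde R,\nu,E)\in\Omega,\ |F|\le\tau,\ A+BK_x\text{ unstable}\}
\]
has probability at least $c\mu e^{-C\tau^2}$.
\end{lemma}

\begin{proof}
Regard $\mathcal A_N$ as a set of points $(\tilde R,\nu,E,F)$. These variables
have the joint density $f(\tilde R+sF)\varphi(\xi)$, and
$\varphi\ge ce^{-C\tau^2}$ on $\mathcal A_N$. Let $\omega(\tilde R)\le1$ be
$\mu$ divided by the volume of the section over $\tilde R$. Then
\[
\Prob(\mathcal A_N)\ge ce^{-C\tau^2}\int_{\mathcal A_N}\omega(\tilde R)f(\tilde R+sF).
\]
By Proposition~\ref{prop:description}, $K=B^\dagger(\Lambda-A)$ and $\Gamma=sG$
depend on $(\tilde R,\nu,E)$ only, and $K_x=K+F\Gamma$. Moreover, $K$ lies in a
compact set determined by the plant and $\mathcal C$. Take $L$ from
Lemma~\ref{lem:fragile}, and let $\beta\ge c$ be the volume of the ball
$|F|\le\tau$. Integrating first in $F$ gives
\[
\int_{\mathcal A_N}\omega(\tilde R)f(\tilde R)\ge\mu\beta/2.
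\]
Replacing $f(\tilde R)$ with $f(\tilde R+sF)$ changes this integral by at most
$\mu\beta\sup_{|h|\le\varepsilon_0}\|f(\cdot+h)-f\|_{L^1}$. Translations are
continuous in $L^1$, so the supremum is at most $1/4$ for small
$\varepsilon_0$.
\end{proof}

\subsection{The probability of instability}

It remains to find how often $sG$ is forced to be large. Let $\Pi(R)$ be the
orthogonal projector onto $\ker Z(R)$, a space of dimension $T-n-m\ge n-m$. We
need two elementary estimates. The second is an instance of the principle that
the tail of a condition number is governed by the codimension of the singular
set \cite{Demmel}.

\begin{lemma}\label{lem:sv}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold, and let $Z$ and $\Pi$ be
evaluated at any fixed point of $\mathcal R$.
\begin{enumerate}
\item[(a)] Every matrix $M$ with $T$ columns satisfies
\[
\smin([Z;M])\ge c\,\smin(M\Pi)/(1+\|M\|).
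\]
\item[(b)] For every deterministic $E_0$ and every $\eta>0$,
\[
\Prob\big(\smin((E_0+E)\Pi)\le\eta\big)\le C\eta^k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\smin(M\Pi)>0$, the equations $Zg=y_1$ and $Mg=y_2$ are solved by
$g=Z^\dagger y_1+(M\Pi)^\dagger(y_2-MZ^\dagger y_1)$. As $\|Z^\dagger\|\le C$
and $\smin(M\Pi)\le\|M\|$, this right inverse has norm at most
$C(1+\|M\|)/\smin(M\Pi)$.

(b) In law, $E$ is the sum of two independent Gaussian matrices, the second of
which has i.i.d.\ entries with fixed positive variance. Given the first, the
$n-m$ rows of $(E_0+E)\Pi$ are independent Gaussian vectors in $\ker Z$ with
isotropic covariance. If $\smin\le\eta$, some row is within $\sqrt n\,\eta$ of
the span of the others. This span has codimension at least
$(T-n-m)-(n-m-1)=k$ in $\ker Z$. The projection of the row onto $k$ directions
orthogonal to it has a bounded density, and a union bound concludes the proof.
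\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold, let $\lambda_1=0$, and let
$\mathcal C$ be a compact set of stable matrices. There are $c,C,N_0$ such that,
for all $A_M\in\mathcal C$, all $B_M$ and all $N\ge N_0$:
\begin{enumerate}
\item[(i)] every solver has $p_N\ge c\,(\delta+N^{-1/2})^{T-2n+1}$;
\item[(ii)] the minimum-norm solver has $p_N\le C(\delta+N^{-1/2})^{T-2n+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\varepsilon=\delta+s\le C$. By Proposition~\ref{prop:rank}, we have
$\Lambda=A_M$, so that \eqref{eq:exact} holds.

(i) Choose unit vectors $y,w$ with $Dy=\delta w$, and complete $w$ to an
orthogonal matrix $[w\ w_\perp]$. We describe $E$ by the row $h=w'E$ and by
$\hat E=w_\perp'E$, the latter being absent if $m=n-1$. For
$\tilde R\in\mathcal R$, write $Z=Z(\tilde R)$ and $\Pi=\Pi(\tilde R)$. Let the
section of $\Omega$ consist of all $(\nu,E)$ such that
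\begin{equation}\label{eq:Omega}
\begin{gathered}
|\nu|\le1,\qquad\|\hat E\|\le2,\qquad\smin(\hat E\Pi)\ge1,\\
h=a_1'Z+a_2'\hat E+\varrho,
\end{gathered}
\end{equation}
where $|(a_1,a_2)|\le1$, $a_1'Yy\le-1/2$, and $\varrho$ is a row orthogonal to
the rows of $[Z;\hat E]$ with $|\varrho|\le\varepsilon$. On this set,
$|(\nu,E)|\le C$.

We first bound its volume. The admissible $\hat E$ form a set of positive
volume, which is independent of $\tilde R$ by orthogonal invariance. For each of
them, $[Z;\hat E]$ has $2n-1$ rows and $\smin\ge c$, by Lemma~\ref{lem:sv}(a).
Since $|Yy|\ge1$, the admissible $(a_1,a_2)$ have volume at least $c$. The row
$\varrho$ ranges over a ball of dimension $T-(2n-1)=k$. Each section therefore
has volume at least $\mu=c\varepsilon^k$.

We next bound $g=Gy$ from below. By \eqref{eq:J} and \eqref{eq:exact},
\[
Zg=Yy-s\Delta_1g,\qquad\hat Eg=0,\qquad shg=\delta.
\]
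Substituting the expression of $h$, we find on $\Omega$
\[
\delta=sa_1'Yy-s^2a_1'\Delta_1g+s\varrho g
\le-\frac s2+(Cs+\varepsilon)|sg|.
\]
Hence $\|sG\|\ge(\delta+s/2)/(Cs+\varepsilon)\ge c$. Lemma~\ref{lem:transfer}
now applies with a large constant $\tau$, as soon as $s\tau\le\varepsilon_0$.

(ii) The minimum-norm solver has
\begin{equation}\label{eq:minnorm}
sG=[J;E]^\dagger[sY;D],
\end{equation}
so that $\|sG\|\le C\varepsilon/\smin([J;E])$. Fix $\eta>0$ and condition on
$R$. If $\|sWG\|\ge\eta$, then $\smin([J;E])\le C\varepsilon|\xi|/\eta$. By
\eqref{eq:J} and $s\le\varepsilon$, this gives
$\smin([Z(R);E])\le C_\eta\varepsilon|\xi|$. Lemma~\ref{lem:sv}(a) then yields
\[
\smin(E\Pi(R))\le C_\eta\varepsilon(1+|\xi|)^2.
\]
On the shell $j\le|\xi|<j+1$, the density $\varphi$ is at most $Ce^{-cj^2}$
times the density of $\sqrt2\,\xi$. Applying Lemma~\ref{lem:sv}(b) on each
shell, we get
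\begin{equation}\label{eq:tail}
\Prob(\|sWG\|\ge\eta)\le C_\eta\varepsilon^k\sum_{j\ge0}e^{-cj^2}(j+2)^{2k}
\le C_\eta\varepsilon^k.
\end{equation}
Since $A+BK_x=A_M+sWG$, it suffices to choose $\eta$ so small that all matrices
within $\eta$ of $\mathcal C$ are stable.
\end{proof}

\begin{remark}[Fully actuated plants]
If $B$ is square and invertible, $E$ is absent and $\smin(J)\ge c$ whenever
$s|\xi|$ is small. The minimum-norm solver then has $p_N\le Ce^{-cN}$. Both
examples in \cite{Source} are of this kind. Nor does Theorem~\ref{thm:rate}
contradict \cite[Thm.~4]{Source}. The sufficient condition given there involves
the size of the returned solution, which can grow as the noise shrinks.
\hfill$\blacksquare$
\end{remark}

\subsection{When the strong law reaches the controller}

Suppose now that the controller is redesigned after each new experiment. Besides
standard facts found in \cite{Durrett}, we use the Kochen--Stone inequality
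\cite{KS}: if $\sum_N\Prob(\mathcal A_N)=\infty$, then infinitely many
$\mathcal A_N$ occur with probability at least
\[
\limsup_{l\to\infty}\frac{\big(\sum_{N\le l}\Prob(\mathcal A_N)\big)^2}
{\sum_{N_1,N_2\le l}\Prob(\mathcal A_{N_1}\cap\mathcal A_{N_2})}.
\]

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold and let $\lambda_1=0$.
\begin{enumerate}
\item[(i)] If $\delta=0$ and $T\ge2n+2$, the minimum-norm solver gives
$K_x\to K^\star$ almost surely. In particular, it is stabilizing for all large
$N$.
\item[(ii)] If $\delta>0$ or $T\in\{2n,2n+1\}$, then, for every solver,
$A+BK_x$ is almost surely unstable for infinitely many $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $B(K_x-K^\star)=sWG$ and $k\ge3$. The bound \eqref{eq:tail} is summable
in $N$ for every $\eta$, and the Borel--Cantelli lemma applies.

(ii) Let $\mathcal I$ be the event that instability occurs infinitely often. We
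first show that $\Prob(\mathcal I)>0$. For $\delta>0$, this follows from
$\Prob(\mathcal I)\ge\limsup p_N$ and Theorem~\ref{thm:rate}.

Let $\delta=0$ and $k\le2$. The events $\mathcal A_N$, $N\ge N_0$, built from
\eqref{eq:Omega} satisfy $\Prob(\mathcal A_N)\ge cN^{-k/2}$. On $\mathcal A_N$,
we have $(h-a_2'\hat E)\Pi(\tilde R)=\varrho$, whence
$\smin(E\Pi(\tilde R))\le s$. We also have $\|E\|\le C$ and
$|R-\tilde R|\le Cs$. The map $\Pi$ is smooth near $\mathcal R$ and thus
Lipschitz on it. Therefore
\[
\mathcal A_N\subset\mathcal B_N:=\{\smin(S_N\Pi(R))\le C\},\quad S_N=\sqrt NE.
\]
The sequence $S_N$ is a random walk independent of $R$, with increments
distributed as $E$. By Lemma~\ref{lem:sv}(b),
$\Prob(\mathcal B_N)\le CN^{-k/2}$. Conditioning on $R$ and $S_{N_1}$, the same
lemma gives, for $N_1<N_2$,
\[
\Prob(\mathcal B_{N_1}\cap\mathcal B_{N_2})\le CN_1^{-k/2}(N_2-N_1)^{-k/2}.
\]
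Put $\ell_l=\sum_{N\le l}N^{-k/2}$, which diverges because $k\le2$. For large
$l$, the numerator in the Kochen--Stone inequality is at least $c\ell_l^2$, and
the denominator is at most $C\ell_l^2$. Hence $\Prob(\mathcal I)>0$.

For fixed $R$, the event $\mathcal I$ is invariant under finite permutations of
the experiments. By the Hewitt--Savage law,
$\Prob(\mathcal I\mid R)\in\{0,1\}$. Suppose that the value $0$ were taken on a
set of excitations of positive probability. Conditioning $R$ on that set
preserves Assumption~\ref{ass:data}. With the same solver we would then have
$\Prob(\mathcal I)=0$, contrary to what we have just proved.
\end{proof}

\begin{remark}[Relaxing Assumption~\ref{ass:data}]
Theorems~\ref{thm:rate}(i) and \ref{thm:as} hold for any density under which
$\rank Z(R)=n+m$ almost surely. It suffices to condition on compact sets that
exhaust the excitations of full rank. \hfill$\blacksquare$
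\end{remark}

\subsection{The limit under model mismatch}

For $\delta>0$, the failure probability stays away from zero. We now identify
the limit of the minimum-norm design, and show that this probability can tend to
one even for plants that are stable in open loop.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold, let $\lambda_1=0$, and
consider the minimum-norm solver.
\begin{enumerate}
\item[(i)] Given $R$, the gain $K_x$ converges in distribution to
$K^\star+\Theta D$, where $\Theta=F(E\Pi(R))^\dagger$ has a positive density on
$\R^{m\times(n-m)}$. The limiting closed-loop matrix is
\begin{equation}\label{eq:limit}
A_M+(B_\perp+B\Theta)D.
\end{equation}
\item[(ii)] If $A_M$ is not a multiple of $I$, there is a nonempty open set of
controllable single-input plants with $A$ stable for which $p_N\to1$, for every
$T\ge2n$ and every admissible experiment.
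\end{enumerate}
\end{theorem}

\begin{proof}
(i) The law of $\xi$ does not depend on $N$, so we may fix $\xi$ and let
$s\to0$. By Lemma~\ref{lem:sv}, $[Z(R);E]$ has full row rank almost surely.
Hence \eqref{eq:minnorm} tends to $[Z(R);E]^\dagger[0;D]=(E\Pi(R))^\dagger D$,
and the limits follow from \eqref{eq:gain}. Given $E$, the matrix $F$ is a
nondegenerate Gaussian and $(E\Pi(R))^\dagger$ has full column rank. Thus
$\Theta$ has a positive density.

(ii) Choose a unit vector $b$ that is not an eigenvector of $A_M$, and let
$B=b$. Extend $b_1=b$, $b_2=A_Mb$ to a basis $b_1,\dots,b_n$. Define $\hat A$ by
$\hat Ab_i=b_{i+1}$ for $i<n$ and $\hat Ab_n=(n+1)b_n$. Then $(\hat A,b)$ is
controllable, $\hat Ab=A_Mb$ and $\tr\hat A>n$. After a small perturbation that
preserves these three properties, $D=B_\perp'(\hat A-A_M)$ has rank $n-1$.

By pole placement, take a stable $A=\hat A+b\hat K$. This leaves $D$ unchanged.
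Since $(\hat A-A_M)b=0$, we have $\tr(b\Theta D)=\Theta Db=0$ and
$\tr(B_\perp D)=\tr(\hat A-A_M)$. For every $\Theta$, the matrix
\eqref{eq:limit} therefore has trace $\tr\hat A>n$, so its spectral radius
exceeds one.

The latter property persists near $(A,b)$. Otherwise, there would be plants
converging to $(A,b)$, with $D_j\to D$, and rows $\Theta_j$ giving spectral
radius at most one. For controllable single-input plants, the gain depends
continuously on the plant and on the closed-loop characteristic polynomial.
Hence $\Theta_jD_j$ would be bounded, and so would $\Theta_j$, as $D$ has full
row rank. A limit point would contradict the previous paragraph.

For the plants in this neighborhood, the limit in (i) lies in the open set of
matrices with spectral radius above one. The conditional probability of
instability thus tends to one for each $R$, and $p_N\to1$ by dominated
convergence.
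\end{proof}

\section{How much regularization is needed}\label{sec:reg}

We now fix the reference model and allow $\lambda_1>0$. The first step is to
observe that the matching cost itself provides a stability margin, however large
$P$ may be. Let $\kappa=\sup_{|z|\ge1}\|(zI-A_M)^{-1}\|$.

\begin{lemma}\label{lem:margin}
Consider a feasible point of \eqref{eq:sdp} and let $\Psi=X_1Q^x-A_MP$. If
$\kappa(1+\|\Psi\|)\|sWG\|<1$, then $A+BK_x$ is stable.
\end{lemma}

\begin{proof}
Let $|z|\ge1$ and $y\in\mathbb C^n$. Evaluate \eqref{eq:lmi} on $[y;-y/z]$, and
add the inequality $y^*Py\ge|y|^2$ multiplied by $1-|z|^{-2}$. This gives
$\operatorname{Re}\,y^*(I-\Lambda/z)Py\ge|y|^2$. With $x=Py$, it follows that
$|(zI-\Lambda)x|\ge|P^{-1}x|$ for all $x$.

Suppose that $(\Lambda+sWG)x=zx$. Then $|P^{-1}x|\le|sWGx|$. Since
$\Lambda=A_M+\Psi P^{-1}$, we also have $(zI-A_M)x=\Psi P^{-1}x+sWGx$. Hence
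$|x|\le\kappa(1+\|\Psi\|)\|sWG\||x|$, which forces $x=0$.
\end{proof}

\begin{theorem}\label{thm:reg}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold and let $\delta>0$. There
are positive constants $c,C,\bar\lambda,N_0,\gamma_1,\gamma_2$ such that the
following holds for every solver and all weights
$\lambda_1=\lambda_1(N)\in[0,1]$.
\begin{enumerate}
\item[(i)] $p_N\le Ce^{-cN\lambda_1}$.
\item[(ii)] $p_N\ge ce^{-CN\lambda_1}$ if $\lambda_1\le\bar\lambda$ and
$N\ge N_0$.
\item[(iii)] Almost surely, instability occurs infinitely often if
$N\lambda_1\le\gamma_1\log\log N$ for all large $N$, and finitely often if
$N\lambda_1\ge\gamma_2\log\log N$ for all large $N$.
\end{enumerate}
In particular, $p_N\to0$ if and only if $N\lambda_1\to\infty$.
\end{theorem}

\begin{proof}
(i) We may assume $\lambda_1>0$. Fix a stabilizing gain $K_1$, put
$A_1=A+BK_1$, and choose $P_1$ with
$\left[\begin{smallmatrix}P_1&A_1P_1\\P_1A_1'&P_1\end{smallmatrix}\right]\succeq2I$.
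The matrix $[U;X_0]$ is a fixed invertible matrix times $[R;X_0]$, and the
latter is within $Cs|\xi|$ of $Z(R)$. If $s|\xi|$ is small enough, then
$G_1=[U;X_0]^\dagger[K_1;I]$ has norm at most $C$ and satisfies $X_0G_1=I$ and
$X_1G_1=A_1-sWG_1$. For small $s|\xi|$, the point $(G_1P_1,0,P_1)$ is therefore
feasible, with cost at most $C$.

Every minimizer then has $\|\Psi\|\le C$ and
$\|G\|^2\le\|GPG'\|\le C/\lambda_1$. By Lemma~\ref{lem:margin}, it is
stabilizing whenever
\begin{equation}\label{eq:good}
|\xi|^2\le cN\lambda_1.
\end{equation}
As $\lambda_1\le1$, this condition also makes $s|\xi|$ small. The Gaussian tail
bound gives (i).

(ii) For $\theta\ge1$ to be chosen, let the section of $\Omega$ over
$\tilde R\in\mathcal R$ be defined by
\[
|\nu|\le1,\qquad\|E\|\le2\theta,\qquad\smin(E\Pi(\tilde R))\ge\theta.
\]
By scaling and orthogonal invariance, its volume is at least $c$.
Lemma~\ref{lem:sv}(a) and \eqref{eq:J} give $\smin([J;E/\theta])\ge c$ on
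$\Omega$, provided that $s\theta$ is small. Hence \eqref{eq:exact} has a
solution of norm at most $C/(s\theta)$. Together with $P=P_M$ and
$HQ^r=[0;B_MP_M]$, it provides a feasible point of cost at most
$CN\lambda_1/\theta^2$. Since $P\succeq I$, every minimizer satisfies
\[
\|\Lambda-A_M\|\le\|\Psi\|\le C_1N\lambda_1/\theta^2,
\]
with $C_1$ independent of $\theta$. Choose $\theta^2=1+2C_1N\lambda_1/\delta$.
Then $\|\Lambda-A_M\|\le\delta/2$, and \eqref{eq:equiv} gives
$\|sEG\|\ge\delta/2$. Consequently, $\|sG\|\ge\delta/(4\theta)$.

We apply Lemma~\ref{lem:transfer} with $\mathcal C=\{A_M\}$ and $\tau$ a large
constant multiple of $\theta$. All the smallness conditions hold for
$N\ge N_0$ and $\lambda_1\le\bar\lambda$, because
$s^2\theta^2=1/N+2C_1\lambda_1/\delta$. This proves (ii). Note that only $N_0$
and $\bar\lambda$ depend on $f$.

(iii) Write $\xi_N$ to display the dependence on $N$. By the law of the iterated
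logarithm, almost surely $|\xi_N|^2\le C\log\log N$ for all large $N$. If
$\gamma_2$ is large, \eqref{eq:good} therefore holds eventually.

For the other claim, let $N_j=(j!)^4$, so that $\log\log N_j\le2\log j$ for
large $j$. Take $\gamma_1=1/(2C)$ with $C$ as in (ii). Then $p_{N_j}\ge c/j$ for
large $j$, and $\sum_jp_{N_j}=\infty$ for every density on $\mathcal R$. Let
$p_N(R)$ be the conditional probability of instability given $R$. We must have
$\sum_jp_{N_j}(R)=\infty$ almost surely. Otherwise, this sum would be bounded on
a set of positive probability, and conditioning $R$ on that set would give a
contradiction.

Given $R$ and the first $N_{j-1}$ experiments, $\xi_{N_j}$ is Gaussian, with
mean $j^{-2}\xi_{N_{j-1}}$ and with $1-j^{-4}$ times its unconditional
covariance. The total variation distance of this law from $\varphi$ is at most
$Cj^{-2}(1+|\xi_{N_{j-1}}|)$. These distances have summable expectations, so
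they are almost surely summable. Hence the conditional probabilities of
instability at $N_j$, given the past, have an infinite sum almost surely.
L\'evy's conditional Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}[Using the inputs]
The lower bounds are a property of the program, since the averaged data allow
one to do better. Take $\lambda_1=0$ and require the columns of $Q^x$ and $Q^r$
to lie in the range of $[U;X_0]'$, as in \cite{CE,Mejari}. The comparison point
in the proof of Theorem~\ref{thm:reg}(i) remains feasible. For small $s|\xi|$,
any feasible point whose cost is within one of the infimum thus has
$\|\Psi\|\le C$ and $\|\Lambda\|\le C$. By \eqref{eq:gain},
$\|G\|\le C(1+\|K_x\|)\le C+Cs|\xi|\|G\|$, so that $\|G\|\le C$.
Lemma~\ref{lem:margin} gives $p_N\le Ce^{-cN}$, whatever $\delta$ is.
\hfill$\blacksquare$
\end{remark}

\section{Examples}\label{sec:examples}

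We evaluate the limit \eqref{eq:limit} analytically in two cases, with
$\lambda_1=0$ and the minimum-norm solver.

\subsection{A stable plant}

Let
\[
A=\begin{bmatrix}-3&-9\\1&3\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix},\quad
A_M=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
Both $A$ and $A_M$ are nilpotent. Here $D=[0\ \,3]$, and \eqref{eq:limit} equals
$\left[\begin{smallmatrix}0&3\Theta\\1&3\end{smallmatrix}\right]$, which has an
eigenvalue of modulus at least $3/2$. For every $N$, the program reports zero
matching error and satisfies its Lyapunov constraint. Nevertheless, $p_N\to1$.

\subsection{An unstable benchmark with one actuator removed}

The second example of \cite{Source} uses $A_M=0.9I$, $T=30$ and the plant of
\cite{Dean}, with
\[
A=\begin{bmatrix}1.01&0.01&0\\0.01&1.01&0.01\\0&0.01&1.01\end{bmatrix}
\]
and $B=I$. We remove the third actuator, so that
$B=[\mathrm e_1\ \mathrm e_2]$. The plant remains controllable, and
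$D=[0\ \ 0.01\ \ 0.11]$. Let $w_i$ be the rows of $W$, and fix $\Pi=\Pi(R)$. The
eigenvalues of \eqref{eq:limit} are $0.9$, $0.9$ and
\[
1.01+0.01\,\frac{w_2\Pi w_3'}{w_3\Pi w_3'}.
\]
The last one exceeds one whenever $\zeta=(w_2+w_3)\Pi w_3'>0$. The probability
of this event does not depend on $\sigma$, so we take $\sigma=1$.

The cross-covariance $C_{ij}$ of $w_i$ and $w_j$ is tridiagonal, with diagonal
entries $(I+A^2)_{ij}$ and off-diagonal entries $-A_{ij}$. The joint covariance
of $(w_2,w_3)$ has norm at most $(1+\|A\|)^2\le4.1$. Put
$t_{ij}=\tr(\Pi C_{ij})$ and let $T\ge30$. Since $I-\Pi$ has rank five,
$t_{33}\ge2.02T-20.5$. Moreover, $C_{22}=C_{33}+10^{-4}I$ gives
$t_{22}\le1.001\,t_{33}$, and the diagonal dominance of $C_{23}$ gives
$t_{23}\ge0$.

For symmetric $M$ and $z\sim\mathcal N(0,\Sigma)$, the variance of $z'Mz$ is
$2\tr(M\Sigma M\Sigma)\le2\|\Sigma\|\tr(M^2\Sigma)$. Therefore
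$\mathbb E\zeta=t_{33}+t_{23}$ and
\[
\operatorname{Var}\zeta\le8.2\Big(\frac{t_{22}}4+t_{23}+\frac{5t_{33}}4\Big)
\le12.4\,\mathbb E\zeta.
\]
Cantelli's inequality and Theorem~\ref{thm:limit}(i) yield
\[
\liminf_{N\to\infty}p_N\ge1-\frac{12.4}{2.02\,T-8.1}.
\]
The right-hand side exceeds $3/4$ for $T=30$ and tends to one as $T$ grows. This
holds for every positive noise level and every excitation satisfying
Assumption~\ref{ass:data}.

\section{Conclusions}\label{sec:conclusions}

For controllable underactuated plants, Gaussian noise, sufficiently rich random
excitation and $T\ge2n$, the smallest failure probability that a solver of the
averaged matching program can achieve is of order
$(\delta+N^{-1/2})^{T-2n+1}$. Stability can be secured eventually with
probability one exactly when $\delta=0$ and $T\ge2n+2$. Under model mismatch,
the critical regularization weight is of order $1/N$ for stability in
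probability, and of order $(\log\log N)/N$ for almost sure stability.

Our constants are not explicit, and their dependence on $n$ and $T$ remains to
be determined. Also open are the case of non-Gaussian noise and that of
experiments shorter than $2n$, for which the noise supplies only some of the
missing actuators.

\begin{thebibliography}{99}

\bibitem{Source}
V.~Breschi, C.~De~Persis, S.~Formentin, and P.~Tesi. Direct data-driven
model-reference control with Lyapunov stability guarantees. arXiv:2103.12663,
2021.

\bibitem{Remez}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$
variables. \emph{Mathematics of the USSR-Izvestiya}, 7:345--356, 1973.

\bibitem{Formulas}
C.~De~Persis and P.~Tesi. Formulas for data-driven control: Stabilization,
optimality, and robustness. \emph{IEEE Transactions on Automatic Control},
65(3):909--924, 2020.

\bibitem{LowComplexity}
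C.~De~Persis and P.~Tesi. Low-complexity learning of linear quadratic regulators
from noisy data. \emph{Automatica}, 128:109548, 2021.

\bibitem{Dean}
S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu. On the sample complexity of
the linear quadratic regulator. \emph{Foundations of Computational Mathematics},
20:633--679, 2020.

\bibitem{Demmel}
J.~W. Demmel. The probability that a numerical analysis problem is difficult.
\emph{Mathematics of Computation}, 50:449--480, 1988.

\bibitem{CE}
F.~D\"orfler, P.~Tesi, and C.~De~Persis. On the certainty-equivalence approach
to direct data-driven LQR design. \emph{IEEE Transactions on Automatic Control},
68(12):7989--7996, 2023.

\bibitem{Durrett}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press,
5th edition, 2019.

\bibitem{KS}
S.~Kochen and C.~Stone. A note on the Borel--Cantelli lemma. \emph{Illinois
Journal of Mathematics}, 8:248--251, 1964.

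\bibitem{Mejari}
M.~Mejari, V.~Breschi, S.~Formentin, and D.~Piga. Bias correction and
instrumental variables for direct data-driven model-reference control.
arXiv:2411.05740, 2024.

\bibitem{Wang}
J.~Wang, S.~Baldi, and H.~J. van Waarde. Necessary and sufficient conditions for
data-driven model reference control. arXiv:2310.11159, 2023.

\bibitem{Willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor. A note on
persistency of excitation. \emph{Systems \& Control Letters}, 54(4):325--329,
2005.

\bibitem{Zeng}
X.~Zeng, L.~Bako, and N.~Ozay. Noise sensitivity of the semidefinite programs
for direct data-driven LQR. arXiv:2412.19705, 2024.

\end{thebibliography}
\end{document}
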